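\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Shot Complexity of the Penalty in Quantum Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum spectral clustering removes the trivial eigenvector of a graph Laplacian with a penalty term. For $M$ data points, Kim, Park and Rhee showed that a number of exact samples quasi-polynomial in $1/\delta$ determines the Haar mean of their penalty signal to within $s/M$, with failure probability $\delta$.
We find the worst dataset for this problem through a convex-order inequality. This determines the worst-case failure probability within a factor $e$ at every sample size, and shows that the optimal sample size is $(1+o(1))\ln(1/\delta)/(s-\ln(1+s))$.
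We then remove the assumption that samples are exact: the same accuracy costs $\Theta(s^{-2}\ln(1/\delta))$ measurement shots. We also remove the Haar assumption. A circuit with two embedding calls estimates the normalized penalty and the whole objective at any weighting state to error $\eps$ in $O(\tau^{-1}\eps^{-2}\ln(1/\delta))$ shots, where $\tau M$ is a lower bound on the degrees, and this is optimal. In contrast, resolving the raw signal at a typical single state to $s/M$ takes a number of shots linear in $M$.
\end{abstract}
\maketitle

\section{Introduction}
Spectral clustering splits a dataset along a nontrivial eigenvector of a normalized graph Laplacian \cite{ShiMalik,Luxburg}. When the edge weights come from a quantum fidelity kernel \cite{Havlicek,Schuld}, they are known only through measurements, and the number of circuit runs becomes a central cost. Kim, Park and Rhee \cite{KPR} proposed to optimize a penalized Rayleigh quotient with circuits that measure whole quadratic forms. On $M$ data points, the signal $Z(\alpha)$ of their penalty circuit is typically $O(1/M)$, so one has to ask how many runs are needed to resolve it.

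Their main theorem concerns the average $\bar Z_r$ of $r$ independent values of $Z(\alpha)$ at Haar-random states $\alpha$. With $\mu=\E Z$, $c>1$ and $\delta$ small, it gives
\begin{equation}\label{eq:old}
\Pr\Big(|\bar Z_r-\mu|\le \frac sM\Big)\ge1-\delta
\qquad\text{with}\qquad r=O\big(\delta e^{\ln^c(1/\delta)}\big),
\end{equation}
provided that $s=\Omega(s_0)$, where $s_0^2=\delta^{-1}\ln(1/\delta)\,e^{-\ln^c(1/\delta)}$. We know of no later improvement. Three questions remain. For fixed $s$ the bound is superpolynomial in $1/\delta$, so what is the true sample size? Each sample is an exact expectation value, so what happens once measurement noise is counted? And an optimizer does not visit Haar-random states, so what is the cost at a given state?

This paper answers all three.
\begin{itemize}
\item \textbf{The sharp form of the sampling theorem.}
For every $M$ and every convex loss, $Z/\mu$ fluctuates most when the graph is regular. This gives the optimal $r$ in \eqref{eq:old}, including its leading constant, for every $s>0$ and with the smaller tolerance $s\mu$ (Theorem~\ref{thm:haar}).
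\item \textbf{Measurement shots and arbitrary states.}
We reach the accuracy in \eqref{eq:old} with an optimal number of actual shots (Theorem~\ref{thm:mean}). We then write both terms of the objective through cosines in one inner product, which a single family of circuits measures. This gives an optimal shot bound with no assumption on the distribution of $\alpha$ (Theorem~\ref{thm:obj}).
\item \textbf{The limit of size independence.}
We determine the cost of estimating $Z(\alpha)$ itself, separately for every $\alpha$ (Theorem~\ref{thm:raw}). At tolerance $s/M$ it is typically linear in $M$.
\end{itemize}

Section~\ref{sec:methods} fixes the model and defines the estimators. Section~\ref{sec:analysis} states the theorems and relates them to earlier work. Section~\ref{sec:results} works out some consequences, and Section~\ref{sec:conclusions} lists open questions. The proofs are in the appendices.

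\section{Methods}\label{sec:methods}
\subsection{Preliminaries and notation}
\begin{itemize}
\item \textbf{Kernel graph}

A dataset $\mathcal D$ consists of $M=2^m\ge4$ states $|x_i\rangle=U_i|0^n\rangle$, $0\le i<M$. Put
\[
A_{ij}=|\langle x_i|x_j\rangle|^2,\qquad d_i=\sum_jA_{ij},\qquad D=\mathrm{diag}(d),\qquad \vol=\sum_id_i,
\]
and let $u=\vec1/\sqrt M$. The mean and the root mean square of the normalized degrees $d_i/M$ are
\[
\bar\kappa=\vol/M^2,\qquad \gamma=\|d\|_2/M^{3/2}.
\]
They satisfy $1/M\le\bar\kappa\le\gamma\le1$. The graph is \emph{regular} if all degrees are equal, that is, if $\bar\kappa=\gamma$.

\item \textbf{Data access and shots}

The data are accessed only through the indexed embedding $U=\sum_i|i\rangle\langle i|\otimes U_i$. A \emph{call} is one use of $U$, $U^\dagger$, $\overline U$ or $U^{\mathsf T}$, possibly controlled. A \emph{$k$-call shot} starts from a fresh state, applies at most $k$ calls and any data-independent gates, and ends in a measurement. A protocol knows the weighting state $\alpha$ and uses a fixed number of shots. It may choose each circuit using earlier outcomes, but it keeps only classical information between shots. The circuits of \cite{KPR} use at most two calls.

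\item \textbf{Convex order}

We write $X\cx Y$ if $\E f(X)\le\E f(Y)$ for all convex $f:\mathbb R\to\mathbb R$. Let $\Gamma_r$ be a sum of $r$ independent exponential variables of mean one, and set
\[
G_r(s)=\Pr(|\Gamma_r-r|\ge rs),\qquad I(s)=s-\ln(1+s)\ge\frac{s^2}{2(1+s)}\qquad(s>0).
\]
\end{itemize}

\subsection{Objective function and estimators}
For a unit vector $\alpha\in\mathbb C^M$, the objective and the raw penalty signal of \cite{KPR} are
\[
\mathcal J(\alpha)=\frac{\alpha^\dagger A\alpha-\xi|\langle d,\alpha\rangle|^2}{\alpha^\dagger D\alpha},
\qquad
Z(\alpha)=\frac{|\langle d,\alpha\rangle|\,|\langle\vec1,\alpha\rangle|}{M^2}.
\]
We take $\xi=1/\vol$, which moves the trivial eigenvalue of $D^{-1/2}AD^{-1/2}$ from $1$ to $0$. Since $A$ is positive semidefinite, the maximum of $\mathcal J$ is then the second eigenvalue. With $q_a=\alpha^\dagger A\alpha/M$ and $q_d=\alpha^\dagger D\alpha/M$,
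\[
\mathcal J(\alpha)=\frac{q_a}{q_d}-\Pi(\alpha),\qquad
\Pi(\alpha)=\frac{|\langle d,\alpha\rangle|^2}{\vol\cdot\alpha^\dagger D\alpha}\in[0,1].
\]
We call $\Pi$ the \emph{normalized penalty}. Any other $\xi$ multiplies it by $\xi\,\vol$.

For $a,b\in\mathbb C^M\otimes\mathbb C^M$ define the semi-inner product $\langle a,b\rangle_A=\sum_{ij}\bar a_{ij}b_{ij}A_{ij}$. Expanding the sums gives
\begin{equation}\label{eq:norms}
\|\alpha\otimes u\|_A^2=\|u\otimes\alpha\|_A^2=q_d,\qquad \|u\otimes u\|_A^2=\bar\kappa,
\end{equation}
and
\begin{equation}\label{eq:cos}
\frac{q_a}{q_d}=\frac{\langle\alpha\otimes u,u\otimes\alpha\rangle_A}{\|\alpha\otimes u\|_A\|u\otimes\alpha\|_A},
\qquad
\sqrt{\Pi}=\frac{|\langle u\otimes u,\alpha\otimes u\rangle_A|}{\|u\otimes u\|_A\|\alpha\otimes u\|_A}.
\end{equation}
So it is enough to measure two cosines. For unit vectors $a,b$ and $\omega\in\{\pm1,\pm\mathrm i\}$, Appendix~\ref{app:circuits} gives a two-call circuit with acceptance probability $h_\omega^2$, where $h_\omega=\frac12\|a+\omega b\|_A$. Taking $a=b$ and $\omega=1$ gives $\|a\|_A$, and polarization gives
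\begin{equation}\label{eq:polar}
\langle a,b\rangle_A=\sum_\omega\bar\omega\,h_\omega^2 .
\end{equation}
A related four-call circuit accepts with probability $\gamma^2$.

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Circuit Depth and Shot Complexity}
The circuits for \eqref{eq:cos} use $2m+n+1$ qubits, compared with $3m+2n+1$ for the penalty circuit of \cite{KPR}. Their depth is $2C_{\mathcal D}+O(C_\alpha+\log M)$, where $C_{\mathcal D}$ is the depth of $U$ and $C_\alpha$ is that of a controlled preparation of $|\alpha\rangle$.

We begin in the exact setting of \eqref{eq:old}.

\begin{theorem}[Sharp sample complexity of the penalty]\label{thm:haar}
Let $\alpha$ be Haar-random, let $\mu=\E Z(\alpha)$, and let $\bar Z_r$ be the average of $r$ independent copies of $Z(\alpha)$.
\begin{enumerate}[label=(\alph*)]
\item For every dataset, $(\gamma+\bar\kappa)/2\le M\mu\le\gamma$ and
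\[
Z(\alpha)/\mu\ \cx\ M|\alpha_0|^2\ \cx\ \Gamma_1 .
\]
For a regular graph the first two variables have the same law.
\item For every dataset, every $r\ge1$ and every $s>0$,
\[
\Pr\big(|\bar Z_r-\mu|\ge s\mu\big)\le\min\big\{e\,G_r(s),\ 2e^{-rI(s)}\big\}.
\]
\item For every $r\ge1$ and $s>0$,
\[
G_r(s)\le\sup_{M,\mathcal D}\ \Pr\Big(|\bar Z_r-\mu|>\frac sM\Big)\le e\,G_r(s).
\]
The least $r$ for which this supremum is at most $\delta$ satisfies
\[
r^*\le\Big\lceil\frac{\ln(2/\delta)}{I(s)}\Big\rceil,
\qquad
r^*=(1+o(1))\frac{\ln(1/\delta)}{I(s)}\quad(\delta\to0,\ s\text{ fixed}).
\]
\end{enumerate}
\end{theorem}

Since $1/I(s)\le2(s^{-2}+s^{-1})$, part (c) implies \eqref{eq:old}. The two bounds have the same order when $s$ is comparable to $s_0$. For fixed $s$, the dependence on $1/\delta$ drops from superpolynomial to logarithmic. The proof is in Appendix~\ref{app:haar}.

The remaining theorems count measurement shots and are proved in Appendices~\ref{app:lemmas} and~\ref{app:shots}. In all of them $k\ge4$, $0<\delta\le1/8$, and $c_0>0$ is a small absolute constant. Implied constants are absolute. To \emph{estimate} a quantity within $\eps$ means to do so with probability at least $1-\delta$ on every admissible dataset. Compact circuits correspond to constant $k$, and the upper bounds then use only repeated sampling.

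\begin{theorem}[The Haar mean from shots]\label{thm:mean}
For $0<s\le c_0/k$, the number of $k$-call shots necessary and sufficient to estimate $\mu$ within $s/M$ is
\[
\Theta\Big(\frac{\ln(1/\delta)}{k^2s^2}\Big).
\]
\end{theorem}

\begin{theorem}[The penalty and the objective at any state]\label{thm:obj}
Let $0<\tau,\eps\le1$.
\begin{enumerate}[label=(\alph*)]
\item For every unit vector $\alpha$, on datasets with $\min\{q_d,\bar\kappa\}\ge\tau$, one can estimate $\sqrt{\Pi(\alpha)}$, $\Pi(\alpha)$ and $\mathcal J(\alpha)$ within $\eps$ using
\[
O\Big(\Big(1+\frac1{k^2\tau\eps^2}\Big)\ln\frac1\delta\Big)
\]
$k$-call shots. The hypothesis holds for all $\alpha$ if $\min_id_i\ge\tau M$.
\item Suppose that $1/M\le\tau\le c_0$, $\eps\le c_0$ and $k\eps\sqrt\tau\le c_0$. There is a unit vector $\alpha$ for which estimating either $\Pi(\alpha)$ or $\mathcal J(\alpha)$ within $\eps$ requires
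\[
\Omega\Big(\frac{\ln(1/\delta)}{k^2\tau\eps^2}\Big)
\]
$k$-call shots, even on one-qubit datasets with $\min_id_i\ge\tau M$.
\end{enumerate}
\end{theorem}

Estimating the numerators and denominators in \eqref{eq:cos} to additive error $\tau\eps$ by Hoeffding's inequality would cost a factor $\tau^{-2}$. We get $\tau^{-1}$ because the circuits rarely accept when the norms are small, so their noise shrinks together with the signal.

\begin{theorem}[The raw signal at a given state]\label{thm:raw}
Let $\alpha$ be any unit vector and put $L=\|\alpha\|_1\,|\sum_i\alpha_i|/M$. For $0<\eps\le c_0L/k$, the number of $k$-call shots necessary and sufficient to estimate $Z(\alpha)$ within $\eps$ is
\[
\Theta\Big(\frac{L^2\ln(1/\delta)}{k^2\eps^2}\Big).
\]
\end{theorem}

\subsection{Comparison with Earlier Bounds}
Table~\ref{tab:comparison} sets these bounds beside \eqref{eq:old}. Apart from \cite{KPR}, three lines of work are closest to ours.
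\begin{enumerate}[label=(\roman*)]
\item \textbf{Concentration inequalities.}
The order $(s^{-2}+s^{-1})\ln(1/\delta)$, with an unspecified constant, also follows from Bernstein's inequality for subexponential variables \cite{Vershynin}. That route gives neither the extremal law nor the factor-$e$ bound. The new ingredient is the first comparison in Theorem~\ref{thm:haar}(a), which we have not found in the literature. Its proof ends with the crossing criterion of Karlin and Novikoff \cite{KN}. The passage from convex order to tails with a factor $e$ is due to Kemperman \cite[p.~797]{SW}; see also Pinelis \cite{Pinelis}.
\item \textbf{Sums of kernel values.}
Gil-Fuster et al.\ \cite{GilFuster} showed that evaluating a kernel predictor with coefficients $\alpha$ takes $\Theta(\|\alpha\|_1/\eps)$ coherent queries in the worst case. The upper bound in Theorem~\ref{thm:raw} uses the same $\ell_1$-normalized coefficient state. Their hard instance has one training point, while our lower bound, for a different functional, holds for each $\alpha$. The number $\bar\kappa$ is the first frame potential of the dataset, whose additive estimation is treated by Bao et al.\ \cite{Bao}. These are additive bounds for unnormalized sums, and applied to \eqref{eq:cos} they do not give the dependence on $\tau$ in Theorem~\ref{thm:obj}.
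\item \textbf{Amplitude estimation at limited depth.}
The gain $k^{-2}$ comes from the known trade-off between depth and repetitions in amplitude estimation \cite{BHMT}. Optimal forms are due to Erle and Koczor \cite{EK} and to Ambainis, Gily\'en and Kokainis \cite{AGK}. We claim no novelty for this trade-off or for the hybrid argument \cite{BBBV} behind our lower bounds. Our contribution to Theorems~\ref{thm:mean}--\ref{thm:raw} lies in the reductions to amplitudes and in the hard datasets that match them.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Costs at failure probability $\delta$ and constant $k$, in the ranges of the theorems.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Target & Tolerance & Resource & Cost\\
\midrule
\cite{KPR} & $\mu$ by averaging & $s/M$ & exact values & $O(\delta e^{\ln^c(1/\delta)})$\\
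Theorem~\ref{thm:haar} & $\mu$ by averaging & $s\mu\le s/M$ & exact values & $\sim\ln(1/\delta)/I(s)$\\
Theorem~\ref{thm:mean} & $\mu$ & $s/M$ & shots & $\Theta(s^{-2}\ln(1/\delta))$\\
Theorem~\ref{thm:obj} & $\Pi(\alpha),\ \mathcal J(\alpha)$ & $\eps$ & shots & $\Theta(\tau^{-1}\eps^{-2}\ln(1/\delta))$\\
Theorem~\ref{thm:raw} & $Z(\alpha)$ & $\eps$ & shots & $\Theta(L^2\eps^{-2}\ln(1/\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Results}\label{sec:results}
The consequences below are analytic; we ran no simulations. As a first example, Theorem~\ref{thm:haar}(b) shows that $1130$ exact samples give $\mu$ to $10\%$ relative error with $99\%$ confidence, for every dataset of every size.

Next consider one typical state. Writing a Haar vector as a normalized Gaussian vector shows that $ML^2$ converges in law to $\frac\pi4\Gamma_1$. By Theorem~\ref{thm:raw}, estimating $Z(\alpha)$ within $s/M$ therefore takes order $Ms^{-2}\ln(1/\delta)$ compact shots when $M$ is large. The hard datasets here depend on $\alpha$. This does not contradict \eqref{eq:old}, but it shows that \eqref{eq:old} has no size-independent counterpart that holds at a given state for all datasets.

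The original circuit needs still more shots. In \cite[Appendix A]{KPR}, the measured observable is $|u\rangle\langle u|\otimes\sigma_x$ or $|u\rangle\langle u|\otimes\sigma_y$, and the first register has reduced state $\frac12(\alpha\alpha^\dagger+A/M)$. One outcome thus has second moment $\frac12(|\langle u,\alpha\rangle|^2+\bar\kappa)$. Its mean has modulus at most $Z\le|\langle u,\alpha\rangle|$, so its variance is at least $\frac12(\bar\kappa-|\langle u,\alpha\rangle|^2)$. Also $\bar\kappa\ge2^{-n}$, because $\bar\kappa$ is the purity of the average data state. For fixed $n$ and typical $\alpha$, the sample mean then needs order $M^2/s^2$ shots to reach root-mean-square error $s/M$. Theorem~\ref{thm:raw} saves a factor $M$, and no larger saving is possible at constant $k$.

Training does not require $Z$ at all. Let $\tau$ be a lower bound on $\min_id_i/M$, and apply Theorem~\ref{thm:obj}(a) with failure probability $\delta/T$. Then $T$ adaptively chosen evaluations of $\mathcal J$ are all accurate to $\eps$, with probability $1-\delta$, after
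\[
O\big(T\tau^{-1}\eps^{-2}\ln(T/\delta)\big)
\]
runs of the two-call circuits. The penalty also becomes cheaper as it vanishes. If $\Pi\le\eps$, an estimate of $\sqrt\Pi$ within $\sqrt\eps/3$ gives $\Pi$ within $\eps$, at a cost of $O(\tau^{-1}\eps^{-1}\ln(1/\delta))$ shots. Finally, the post-processing in \cite{KPR} divides by $|\sum_i\alpha_i|^2$, which is zero at the desired eigenvector of a regular graph. Formula \eqref{eq:cos} avoids this division.

\section{Conclusions}\label{sec:conclusions}
We have determined the sample size in the penalty theorem of \cite{KPR} with its leading constant, and obtained optimal counterparts that count measurement shots and hold at arbitrary states. The worst-case shot cost of the objective depends on the graph through its normalized degrees. It has no further dependence on $M$, although the depth of an embedding call does.

Some questions remain open. Theorem~\ref{thm:obj}(b) is a worst-case statement whose instances have small $q_d$ and $\bar\kappa$ near one, and we have not determined the separate dependence on $\bar\kappa$. Our lower bounds treat the embedding as a black box, so they do not apply to methods that simulate the feature map classically. We also do not bound the number $T$ of evaluations that a particular ansatz needs in order to converge.

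\appendix
\section{Estimator circuits}\label{app:circuits}
\subsection{The circuit for $h_\omega$}
The circuit combines one interference qubit $C$ with the compute--uncompute test of \cite{Havlicek}. It has two index registers $A_1,A_2$ and one data register $B$.
\begin{enumerate}
\item Prepare $2^{-1/2}(|0\rangle_C|a\rangle_{A_1A_2}+\omega|1\rangle_C|b\rangle_{A_1A_2})|0^n\rangle_B$.
\item Apply a Hadamard gate to $C$.
\item Apply $U$ to $(A_1,B)$ and then $U^\dagger$ to $(A_2,B)$.
\item Accept if $C$ reads $0$ and $B$ reads $0^n$.
\end{enumerate}
Step 3 maps $|i,j\rangle|0^n\rangle$ to $|i,j\rangle U_j^\dagger U_i|0^n\rangle$. The accepted component is therefore
\[
\tfrac12\sum_{ij}(a_{ij}+\omega b_{ij})\langle x_j|x_i\rangle\,|i,j\rangle,
\]
and its squared norm is $\frac14\|a+\omega b\|_A^2=h_\omega^2$.

\subsection{The circuit for $\gamma$}
Prepare three index registers in the state $u$ and two data registers in $|0^n\rangle$. Perform step 3 with the indices $(i,j)$ on the first data register and with $(i,l)$ on the second. Accept if both read $0^n$. This happens with probability $M^{-3}\sum_{ijl}A_{ij}A_{il}=\gamma^2$.

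When $\gamma^2$ and $\bar\kappa$ are sampled directly, the indices act only as controls and may be drawn classically. For constant $k$, the circuits in Theorem~\ref{thm:mean} can thus be built from at most four single-point feature maps, with size independent of $M$.

\section{Proof of Theorem \ref{thm:haar}}\label{app:haar}
We first reduce $Z$ to a variable in two dimensions. Put $\rho=\bar\kappa/\gamma\in(0,1]$ and $\lambda_\pm=(1\pm\rho)/2$. Let $t$ be uniform on $[0,1]$, let $\phi$ be an independent uniform angle, and define
\[
V=\big|\lambda_+t+\lambda_-(1-t)e^{\mathrm i\phi}\big|,\qquad \nu=2\,\E V.
\]
Jensen's inequality in $\phi$ and the triangle inequality give
\begin{equation}\label{eq:nu}
\lambda_+\le\nu\le1 .
\end{equation}

\begin{lemma}\label{lem:rep}
There is a nonnegative variable $W$, independent of $(t,\phi)$, such that $Z$ has the law of $\gamma WV$ and $|\alpha_0|^2$ has the law of $Wt$. Moreover $M\mu=\gamma\nu=\Phi(\gamma,\bar\kappa)$, where
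\[
\Phi(x,y)=\E\big|(x+y)t+(x-y)(1-t)e^{\mathrm i\phi}\big|.
\]
For all real arguments, $|\Phi(x,y)-\Phi(x',y')|\le\max\{|x-x'|,|y-y'|\}$.
\end{lemma}
\begin{proof}
The real unit vectors $u$ and $w=d/\|d\|_2$ have inner product $\rho$. Hence there are orthonormal vectors $e_1,e_2$ with
\[
u=\sqrt{\lambda_+}\,e_1+\sqrt{\lambda_-}\,e_2,\qquad w=\sqrt{\lambda_+}\,e_1-\sqrt{\lambda_-}\,e_2 .
\]
With $z_j=\langle e_j,\alpha\rangle$,
\[
Z=\gamma|\langle u,\alpha\rangle\langle w,\alpha\rangle|=\gamma|\lambda_+z_1^2-\lambda_-z_2^2|.
\]
Let $W=|z_1|^2+|z_2|^2$. By unitary invariance, $(z_1,z_2)/\sqrt W$ is uniform on the unit sphere of $\mathbb C^2$ and independent of $W$. So $t=|z_1|^2/W$ and the phases of $z_1,z_2$ are uniform and independent. This gives both laws, since $Wt=|z_1|^2$. As $\E W=2/M$, we get $M\mu=2\gamma\,\E V=\Phi(\gamma,\bar\kappa)$. Finally, if $x$ and $y$ change by $a$ and $b$, then $\Phi$ changes by at most $\frac12|a+b|+\frac12|a-b|=\max\{|a|,|b|\}$.
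\end{proof}

The main step compares $V$ with the uniform variable of the same mean.

\begin{lemma}\label{lem:cx}
$V\cx\nu t$.
\end{lemma}
\begin{proof}
If $\rho=1$, then $V=t$ and $\nu=1$. Assume $0<\rho<1$.

\emph{The density of $V$.} Given $t$, put $P=\lambda_+t$ and $Q=\lambda_-(1-t)$. From $V^2=P^2+Q^2+2PQ\cos\phi$, the conditional density of $V$ is
\[
\frac{2v}{\pi\sqrt{\big((P+Q)^2-v^2\big)\big(v^2-(P-Q)^2\big)}},\qquad |P-Q|<v<P+Q .
\]
These inequalities force $P,Q>0$, so they already imply $0<t<1$. Fix $v>0$ and substitute $t=\lambda_-+vy$. Then $P-Q=vy$ and $P+Q=\beta+\rho vy$, where $\beta=(1-\rho^2)/2$. Integrating over $t$ shows that $V$ has density
\begin{equation}\label{eq:density}
p(v)=\frac2\pi\int_{\max\{-1,y_0\}<y<1}\frac{dy}{\sqrt{1-y^2}\,\sqrt{(\beta/v+\rho y)^2-1}},
\qquad y_0=\frac{1-\beta/v}{\rho}.
\end{equation}
The number $y_0$ increases with $v$. It equals $-1$ at $v=\lambda_-$ and $1$ at $v=\lambda_+$. In particular $p(v)=0$ for $v>\lambda_+$.

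\emph{The range $0<v<\lambda_-$.} The domain in \eqref{eq:density} is $(-1,1)$, and $\beta/v+\rho y>1$ on it. The integrand increases with $v$, so $p$ is increasing on this range.

\emph{The range $\lambda_-<v<\lambda_+$.} Now $y_0\in(-1,1)$ and
\[
(\beta/v+\rho y)^2-1=\rho(y-y_0)\big(2+\rho(y-y_0)\big).
\]
Let $Y$ have the arcsine density $\pi^{-1}((1-y)(y-y_0))^{-1/2}$ on $(y_0,1)$, whose mean is $(1+y_0)/2$. By the arithmetic--geometric mean inequality and then Jensen's inequality,
\[
p(v)=\frac2{\sqrt\rho}\,\E\frac1{\sqrt{(1+Y)(2+\rho(Y-y_0))}}
\ge\frac{4}{\sqrt\rho\ \E[3+Y+\rho(Y-y_0)]}.
\]
The last expectation is $3+\frac{1+y_0}2+\rho\frac{1-y_0}2\le4$. Using $\sqrt\rho\le\lambda_+$ and \eqref{eq:nu}, we get $p(v)\ge\rho^{-1/2}\ge1/\nu$.

\emph{The crossing argument.} Let $q=\nu^{-1}\mathbf 1_{(0,\nu)}$ be the density of $\nu t$. By the above, there is $v_1\in[0,\lambda_-]$ such that, almost everywhere, $p\ge q$ on $(v_1,\lambda_+)$ and $p\le q$ outside it. Given a convex $f$, let $g$ be the affine function that agrees with $f$ at $v_1$ and $\lambda_+$. Then $f\le g$ between these points and $f\ge g$ outside, so $(f-g)(p-q)\le0$. The two densities have equal mass and equal mean, so $\int g\,(p-q)=0$. Hence $\int f\,(p-q)\le0$.
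\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:haar}]
(a) The bounds on $M\mu=\gamma\nu$ follow from \eqref{eq:nu}. By Lemma~\ref{lem:rep}, $Z/\mu$ has the law of $MWV/\nu$. Lemma~\ref{lem:cx}, applied conditionally on $W$, gives $MWV/\nu\cx MWt$, and $MWt$ has the law of $M|\alpha_0|^2$. For a regular graph $\rho=1$, so $V/\nu=t$.

For the second comparison, take $\Gamma_M$ independent of $\alpha$. Then $\sqrt{\Gamma_M}\,\alpha$ is a standard complex Gaussian vector, so $\Gamma_M|\alpha_0|^2$ is exponential with mean one. Its conditional mean given $\alpha$ is $M|\alpha_0|^2$, and the conditional Jensen inequality applies.

(b) Put $S=r\bar Z_r/\mu$. Replacing one independent summand at a time in (a) gives $S\cx\Gamma_r$. Since $S>0$ almost surely, the lower tail matters only when $s<1$.

For $\lambda<1$ we have $\E e^{\lambda S}\le(1-\lambda)^{-r}$. Markov's inequality with $\lambda=s/(1+s)$ bounds the upper tail by $e^{-rI(s)}$. With $\lambda=-s/(1-s)$, it bounds the lower tail by $e^{-r(-s-\ln(1-s))}\le e^{-rI(s)}$.

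The other bound is Kemperman's argument. Let $(X,Y,x)$ be either $(S,\Gamma_r,r(1+s))$ or, if $s<1$, $(-S,-\Gamma_r,-r(1-s))$. In both cases $X\cx Y$. The density of $Y$ is log-concave, and hence so is $H(y)=\Pr(Y\ge y)$. With $h=-H'(x)/H(x)>0$, this gives $H(y)\le H(x)e^{-h(y-x)}$ for all $y$. Therefore
\[
\Pr(X\ge x)\le h\,\E(X-x+1/h)_+\le h\,\E(Y-x+1/h)_+=h\int_{x-1/h}^\infty H(y)\,dy\le eH(x).
\]
Adding the two tails gives $eG_r(s)$.

(c) The upper bounds follow from (b) and $\mu\le1/M$. If all data points coincide, then $\mu=1/M$, and $MZ$ has the law of $M|\alpha_0|^2$, which converges in law to $\Gamma_1$ as $M\to\infty$. The failure probability then tends to $G_r(s)$, which proves the lower bound on the supremum.

It follows that $G_{r^*}(s)\le\delta$. Each $G_r(s)$ is positive, so $r^*\to\infty$ as $\delta\to0$. By the gamma--Poisson identity and $r!\le e\sqrt r\,(r/e)^r$,
\[
G_r(s)\ge\Pr\big(\mathrm{Poisson}(r(1+s))=r-1\big)\ge\frac{e^{-rI(s)}}{e(1+s)\sqrt r}.
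\]
Thus $r^*I(s)(1+o(1))\ge\ln(1/\delta)$, which matches the upper bound.
\end{proof}

\section{Two lemmas on shot counts}\label{app:lemmas}
The first lemma is the known trade-off for amplitude estimation \cite{EK,AGK}. We prove the form we need from two published facts about a circuit that accepts with probability $\sin^2\theta$, where $\theta\in[0,\pi/2]$.
\begin{enumerate}[label=(F\arabic*)]
\item For odd $l$, a circuit with $l$ uses of it or its inverse accepts with probability $\sin^2(l\theta)$ \cite{BHMT}.
\item With $O(1/\zeta)$ controlled uses of it or its inverse, one obtains $\sin\theta$ within $\zeta$ with probability at least $2/3$ \cite[Theorem 3.4]{Wang}.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Suppose that a circuit with at most four calls accepts with probability $h^2$, where $h\ge0$. For $k\ge4$ and $\eta>0$, one can estimate $h$ within $\eta$, by a number in $[0,1]$, using $O((1+(k\eta)^{-2})\ln(1/\delta))$ $k$-call shots.
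\end{lemma}
\begin{proof}
Take $N$ trials with success probability $\sin^2\psi$ and success frequency $\sin^2\hat\psi$, with both angles in $[0,\pi/2]$. Two Bernoulli laws whose angles differ by $z$ have Bhattacharyya coefficient $\cos z$. Their relative entropy is thus at least $-2\ln\cos z\ge z^2$, and the Chernoff bound gives
\begin{equation}\label{eq:angle}
\Pr(|\hat\psi-\psi|\ge z)\le2e^{-Nz^2}.
\end{equation}
This proves the lemma when $k$ is below any fixed constant $C$.

Otherwise put $K=\lfloor k/C\rfloor\ge1$, with $C$ so large that the circuits below make at most $k$ calls. Use an extra qubit to reduce the acceptance amplitude to $\sin\theta=h/4$, so that $\theta<\pi/12$. By (F2), the median of $O(\ln(1/\delta))$ shots gives $\theta_0\in[0,\pi/12]$ with $|\theta_0-\theta|\le1/(100K)$, except with probability $\delta/2$.

We now choose an odd $l\in[K,6K]$ for which we know an interval $[j\pi/2,(j+1)\pi/2]$ containing $l\theta$. Let $l_0\le2K$ be the least odd integer that is at least $K$. If $\theta_0\le1/(2K)$, take $l=l_0$, so that $l\theta\le1.02<\pi/2$. Otherwise, the numbers $(l_0+2i)\theta_0$, $0\le i\le2K$, have spacing at most $\pi/6$ and span a length greater than $2$. One of them, $l\theta_0$, then lies in $[\pi/8,3\pi/8]+\frac\pi2\mathbb Z$. This $l$ works because $|l\theta-l\theta_0|\le0.06<\pi/8$.

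Apply \eqref{eq:angle} to the circuit in (F1). With $\lceil16(K\eta)^{-2}\ln(4/\delta)\rceil$ shots we obtain $l\theta$ within $K\eta/4$, except with probability $\delta/2$. This gives $h=4\sin\theta$ within $\eta$, and clipping to $[0,1]$ does not increase the error.
\end{proof}

The second lemma is a hybrid argument in the manner of \cite{BBBV}. For $\theta\in\mathbb R^M$, let $\mathcal D_\theta$ be the one-qubit dataset with $U_i=e^{-\mathrm i\theta_i\sigma_y}$, so that $|x_i\rangle=\cos\theta_i|0\rangle+\sin\theta_i|1\rangle$.

\begin{lemma}\label{lem:lower}
Let $F$ be a real function of the dataset. Suppose that $\|\theta-\theta'\|_\infty\le\ell$ and $|F(\mathcal D_\theta)-F(\mathcal D_{\theta'})|\ge\Delta$, and let $0<\eps\le\min\{\Delta/3,\Delta/(6k\ell)\}$. If $R$ $k$-call shots estimate $F$ within $\eps$ at every point of the segment from $\theta$ to $\theta'$, then
\[
R\ge\frac{\Delta^2}{72k^2\ell^2\eps^2}\ln\frac1{4\delta}.
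\]
\end{lemma}
\begin{proof}
Cut the segment into $\lfloor\Delta/(3\eps)\rfloor\ge\Delta/(6\eps)$ equal pieces. Across some piece, $F$ changes by at least $3\eps$. At the two ends of this piece, corresponding calls differ in operator norm by at most $\eta=6\ell\eps/\Delta\le1/k$.

Fix the protocol's random choices and its earlier outcomes. The next circuit is then the same for both datasets. Replacing its calls one at a time shows that its two final states differ in norm by at most $k\eta$. Their overlap has modulus at least $1-k^2\eta^2/2\ge e^{-k^2\eta^2}$. By Cauchy--Schwarz, the two outcome distributions have Bhattacharyya coefficient at least as large.

Summing over outcomes from the last shot to the first, and then over the random choices, we find that the laws $P,P'$ of the whole transcript satisfy $\sum\sqrt{PP'}\ge e^{-Rk^2\eta^2}$. The estimate distinguishes the two datasets with error at most $\delta$ on each, so $\sum\min\{P,P'\}\le2\delta$. Hence
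\[
e^{-2Rk^2\eta^2}\le\Big(\sum\sqrt{PP'}\Big)^2\le\sum\min\{P,P'\}\cdot\sum\max\{P,P'\}\le4\delta .\qedhere
\]
\end{proof}

Since $\delta\le1/8$, we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

\section{Proofs of Theorems \ref{thm:mean}--\ref{thm:raw}}\label{app:shots}
Each upper bound applies Lemma~\ref{lem:upper} to a constant number of amplitudes and divides the failure probability among them. We use one error estimate twice. If every $h_\omega$ is known within $\eta$, then \eqref{eq:polar} and $2h_\omega\le\|a\|_A+\|b\|_A$ give a number $\hat z$ with
\begin{equation}\label{eq:err}
|\hat z-\langle a,b\rangle_A|\le4\eta\,(\|a\|_A+\|b\|_A+\eta).
\end{equation}

\subsection{Proof of Theorem \ref{thm:mean}}
By Appendix~\ref{app:circuits} and \eqref{eq:norms}, both $\gamma$ and $\sqrt{\bar\kappa}$ are acceptance amplitudes. Estimate each within $s/2$. This gives $\hat\gamma$ and $\hat\kappa$ within $s$ of $\gamma$ and $\bar\kappa$. By Lemma~\ref{lem:rep}, $\Phi(\hat\gamma,\hat\kappa)/M$ is within $s/M$ of $\mu$.

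For the lower bound, compare the dataset with all points at $|0\rangle$ and the dataset with half of the points at $|0\rangle$ and half at $|1\rangle$. Both are regular, so Theorem~\ref{thm:haar}(a) gives $M\mu=1$ and $M\mu=1/2$. Apply Lemma~\ref{lem:lower} with $F=M\mu$, $\Delta=1/2$, $\ell=\pi/2$ and $\eps=s$. \qed

\subsection{Proof of Theorem \ref{thm:obj}}
(a) Put $\zeta=\eps/42$ and $\eta=\zeta\sqrt\tau$. Let $(a,b)$ be either pair in \eqref{eq:cos}, and write $x=\|a\|_A$, $y=\|b\|_A$ and $z=\langle a,b\rangle_A$. By \eqref{eq:norms}, $x,y\ge\sqrt\tau$. Estimate $x$, $y$ and the four $h_\omega$ within $\eta$. Using \eqref{eq:err},
\[
\frac{|\hat z-z|}{xy}\le8\zeta+4\zeta^2,\qquad (1-\zeta)^2\le\frac{\hat x\hat y}{xy}\le(1+\zeta)^2 .
\]
Since $|z|\le xy$,
\[
\Big|\frac{\hat z}{\hat x\hat y}-\frac z{xy}\Big|\le\frac{10\zeta+5\zeta^2}{(1-\zeta)^2}\le14\zeta .
\]
Projecting onto the closed unit disc does not increase this error. Call the results for the two pairs $\hat c_1$ and $\hat c_2$. Then $|\hat c_2|$, $|\hat c_2|^2$ and $\operatorname{Re}\hat c_1-|\hat c_2|^2$ are within $14\zeta$, $28\zeta$ and $42\zeta$ of $\sqrt\Pi$, $\Pi$ and $\mathcal J$, respectively. Lemma~\ref{lem:upper} gives the shot count. The last sentence of (a) holds because $q_d$ and $\bar\kappa$ are both weighted averages of the numbers $d_i/M$.

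(b) Let $p=\lceil\tau M\rceil/M\in[\tau,2\tau]$, and fix a set $S$ of $pM$ indices. Let $\alpha$ be proportional to $1/p$ on $S$ and to $1$ elsewhere. Give the points outside $S$ the angle $0$ and those in $S$ the angle $\pi/2-\vartheta$, where
\[
0\le\vartheta\le\arcsin\sqrt{3p}\le\tfrac\pi2\sqrt{6\tau}\le4\sqrt\tau .
\]
The kernel equals $1$ within each group and $w=\sin^2\vartheta$ between the groups. The normalized degrees inside and outside $S$ are
\[
g_1=p+(1-p)w,\qquad g_0=1-p+pw .
\]
For small $c_0$, both are at least $\tau$ along the whole segment. With $N=g_1/p+(1-p)g_0$, the definitions give
\[
\Pi=\frac{(g_1+(1-p)g_0)^2}{(pg_1+(1-p)g_0)\,N},\qquad
\frac{q_a}{q_d}=\frac{1+2(1-p)w+(1-p)^2}{N}.
\]
Put $w=yp$ with $y$ fixed, and let $p\to0$. Then $N\to2+y$, so $\Pi\to1/(2+y)$ and $q_a/q_d\to2/(2+y)$, and therefore $\mathcal J\to1/(2+y)$. The ends of the segment have $y=0$ and $y=3$, where the common limit is $1/2$ and $1/5$. These expressions depend only on $p$ and $y$. So for a small enough absolute $c_0$, both $\Pi$ and $\mathcal J$ change by at least $1/4$ between the ends. Apply Lemma~\ref{lem:lower} with $\Delta=1/4$ and $\ell=4\sqrt\tau$. \qed

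\subsection{Proof of Theorem \ref{thm:raw}}
Write $\alpha_i=|\alpha_i|e^{\mathrm i\phi_i}$ and define the unit vectors
\[
a_{ij}=\sqrt{\frac{|\alpha_i|}{M\|\alpha\|_1}},\qquad b_{ij}=e^{\mathrm i\phi_i}a_{ij}.
\]
They depend only on $\alpha$, so preparing them takes no calls. We have $\langle a,b\rangle_A=\sum_i\alpha_id_i/(M\|\alpha\|_1)$, and hence $Z=L\,|\langle a,b\rangle_A|$. As $\|a\|_A,\|b\|_A\le1$, the upper bound follows from \eqref{eq:err} with $\eta=\eps/(12L)$.

For the lower bound, put $\sigma=\sum_i\alpha_i$ and $B=|\sum_i\alpha_id_i|/M$, so that $Z=|\sigma|B/M$. Split the indices into four blocks of size $M/4$. One block carries at least a quarter of $\|\alpha\|_1$. The modulus of a complex number is at most the sum of the positive and negative parts of its real and imaginary parts. So this block has a subset $S$ for which $\sigma_S=\sum_{i\in S}\alpha_i$ satisfies $|\sigma_S|\ge\|\alpha\|_1/16$. Let $p=|S|/M\le1/4$, and consider three datasets.
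\begin{enumerate}
\item All points are at $|0\rangle$. Then $B_1=|\sigma|$.
\item Half are at $|0\rangle$ and half at $|1\rangle$. Then $B_2=|\sigma|/2$.
\item The points in $S$ are at $|1\rangle$ and the rest at $|0\rangle$. Then
\[
B_3=|(1-p)\sigma-(1-2p)\sigma_S|\ge\|\alpha\|_1/32-|\sigma|.
\]
\end{enumerate}
It follows that
\[
\max\{B_1-B_2,\ B_3-B_2\}\ge\tfrac34(B_1-B_2)+\tfrac14(B_3-B_2)\ge\|\alpha\|_1/128 .
\]
Thus two of these datasets have values of $Z(\alpha)$ that differ by at least $L/128$. Apply Lemma~\ref{lem:lower} with $\Delta=L/128$ and $\ell=\pi/2$. \qed

\end{document}
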